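# Deception-proof Nash equilibrium seeking for a class of linear agents: a sharp relative-degree threshold and the optimal regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when an agent that measures only its own noisy cost can learn its best response, although the other agents eavesdrop on it and react without delay. The agent has known, stable, all-pole dynamics of order $r$, a bounded input and a smooth, strongly convex cost. The opponents use any causal strategy under which their state and its first $q$ derivatives have bounded fourth moments. Let $\ell=q$ if they observe the agent exactly, and $\ell=p+q+\frac12$ if they observe it in white noise, $p$ integrations after its input. First, we prove that sublinear expected regret can be guaranteed if and only if $\ell>r$. The optimal regret is then of order $T^{\max\{1/2,\,r/\ell\}}$, and an integral law with random probing attains it. Then we prove that, in strongly monotone games, agents that all use this law converge in mean square to the Nash equilibrium without synchronizing their probes. For $\ell>r$, a second law holds the opponents to their mixed Stackelberg value. Among first-order agents, exact eavesdropping defeats every controller, while any positive level of white noise makes a defence possible.

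## 1. Introduction

Extremum seeking control optimizes a plant by perturbing its input and observing how the measured cost responds. Its stability for nonlinear plants was established in [Krstić and Wang (2000)]. In noncooperative games, the same idea leads selfish agents to a neighborhood of a Nash equilibrium (NE), with sinusoidal perturbations [Frihauf et al. (2012)] or stochastic ones [Liu and Krstić (2011)].

A different design exploits the relative degree of the cost [Guay and Dochain (2017)]. It was brought to games in [Krilašević and Grammatico (2019)] and extended to coupling constraints in [Krilašević and Grammatico (2021)]. There, each agent lumps everything that the others do into one unknown parameter, and excitation is required of each agent separately. The analysis assumes that all agents follow the prescribed law. The design, however, suggests a stronger property, and one that a selfish agent needs: can an agent recover its own gradient *whatever the others do*?

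Recent results point the other way. An agent that knows the perturbation of another can copy it and steer the game to a deceptive equilibrium, where the victim does not play a best response [Tang et al. (2024)], [Abdelgalil et al. (2026)]. Noisy information correlated with the victim's exploration can already suffice [Tang et al. (2026)]. These works attack particular learning laws. To our knowledge, it has remained open whether some cost-only controller resists all real-time attacks.

Guarantees against arbitrary cost sequences are classical in discrete-time bandit learning [Flaxman et al. (2005)]. For smooth, strongly convex costs the optimal regret is $\sqrt T$ up to logarithms [Shamir (2013)], [Hazan and Levy (2014)], and related algorithms converge in strongly monotone games [Bravo et al. (2018)], [Ba et al. (2025)]. In that model, moves are simultaneous, so nobody can react to a perturbation before it has been evaluated. Agents in continuous time have no such protection.

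Two other ideas are related to ours. Private excitation exposes malicious sensors in dynamic watermarking [Satchidanandan and Kumar (2017)]. The scarcity of information in short intervals of a Brownian signal obstructs collusion in [Sannikov and Skrzypacz (2007)].

**Contribution.** For the linear agents, smooth strongly convex costs and moment-bounded opponents of Section 2, we compare the order $r$ of the agent with a single number $\ell$ that describes the opponents.

- For $\ell>r$, we give an integral law with expected regret $O(T^{\max\{1/2,\,r/\ell\}})$ against every opponent strategy (Theorem 1).
- In strongly monotone games, this law converges to the NE when all agents use it. It also excludes deceptive equilibria when the deviating agents have bounded states, noisy sensors and $q\le r\le p+q$ (Theorem 2).
- No controller with bounded input has a better order of regret, and for $\ell\le r$ none has sublinear regret (Theorem 3).
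- For $\ell>r$, a second law prevents the opponents from doing better in the long run than by committing to a mixed strategy (Theorem 4).

**Notation.** $\|\cdot\|$ is the Euclidean norm, and $\|Y\|_k=(\mathbb E\|Y\|^k)^{1/k}$ for a random vector $Y$. We write $\mathrm D=d/dt$ and $a_+=\max\{a,0\}$. The projection onto a closed convex set $\mathcal U$ is $\Pi_{\mathcal U}$. The vector $\boldsymbol x$ stacks all $x_j$, the vector $\boldsymbol x_{-i}$ those with $j\ne i$, and $\boldsymbol x_{\mathcal H}$ those with $j\in\mathcal H$.

## 2. Problem setup

Consider agents indexed by $\mathcal I=\{1,\dots,N\}$. An agent $i$ that we wish to protect obeys

$$P_i(\mathrm D)x_i=u_i,\qquad dy_i=h_i(x_i,\boldsymbol x_{-i})\,dt+\sigma\,dw_i,\tag{1}$$

from a deterministic initial condition. Here $x_i,u_i\in\mathbb R^{m_i}$, $P_i$ is a real Hurwitz polynomial of degree $r\ge1$ with $P_i(0)=1$, $\sigma>0$, and $w_i$ is a standard Brownian motion. The case $P_i(s)=s+1$ gives the dynamics $\dot x_i=-x_i+B_iu_i$ of [Krilašević and Grammatico (2019)] on the range of $B_i$, once $B_i$ is absorbed into the costs.

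A *controller* determines $u_i$ causally from $y_i$ and private random numbers. The agent has a nonempty compact convex decision set $\mathcal U_i$, which its probing signal may leave.

*Standing Assumption 1 (Regularity).* Each $h_i$ has an $L$-Lipschitz gradient, and $|h_i(0)|\le L$, $\|\nabla h_i(0)\|\le L$. ∎

*Standing Assumption 2 (Strong convexity).* Each $h_i(\cdot,\boldsymbol x_{-i})$ is $\mu$-strongly convex, with $\mu>0$. ∎

All signals are progressively measurable for a filtration $(\mathcal F_t)$ in which the noises are Brownian motions. A random number that agent $i$ draws at time $t$ is independent of the strict past $\mathcal F_{t-}$. We regard all other agents as one opponent, which knows the costs and the controller of agent $i$.

**Definition 1 (Opponent).** Fix integers $q\ge0$ and $0\le p\le r$, and constants $U,S>0$. An opponent is a process $\boldsymbol x_{-i}$ whose derivatives of order less than $q$ are absolutely continuous, with

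$$\|\mathrm D^j\boldsymbol x_{-i}(t)\|_4\le U,\qquad 0\le j\le q,\quad t\ge0.\tag{2}$$

An *exact* opponent is subject to no further restriction. A *noisy* opponent is progressively measurable for the filtration $(\mathcal G_t)$ generated by an $\mathcal F_0$-measurable seed and the signal

$$d\zeta=c(t,X_i(t))\,dt+dv,\qquad X_i=(x_i,\mathrm Dx_i,\dots,\mathrm D^{r-p}x_i).\tag{3}$$

Here $v$ is a standard vector Brownian motion. The sensor $c$ is bounded, $S$-Lipschitz in $X_i$, and may depend progressively on $(\mathcal G_t)$. The *order* of the opponent is

$$\ell=q\quad\text{(exact)},\qquad \ell=p+q+\tfrac12\quad\text{(noisy)}.\qquad ∎$$

Condition (2) holds for stable linear agents of relative degree $q$ with bounded inputs. For $p=r$ the opponent watches the state of agent $i$, and for $p=0$ it also overhears the input. A large $S$ means a precise sensor. We do not limit the opponent's feedback gains, memory or reaction time.

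The performance of agent $i$ is its regret

$$R_i(T)=\max_{z\in\mathcal U_i}\int_0^T\big[h_i(\boldsymbol x(t))-h_i(z,\boldsymbol x_{-i}(t))\big]dt .$$

If play settles at a point where $x_i\in\mathcal U_i$ is not a best response, the regret grows linearly. We therefore call a controller *deception-proof* if $\limsup_T\mathbb ER_i(T)/T\le0$ for every admissible cost and opponent.

**Definition 2 (Nash equilibrium).** Let $\mathcal H\subseteq\mathcal I$, and freeze the remaining states at $\bar{\boldsymbol x}$. A point $\boldsymbol x^*_{\mathcal H}(\bar{\boldsymbol x})$ is a NE among $\mathcal H$ if each $x_i^*$, $i\in\mathcal H$, minimizes $h_i$ over $\mathcal U_i$ given all other states. For $\mathcal H=\mathcal I$ we write $\boldsymbol x^*$. ∎

The next assumption makes these equilibria unique. It is needed only in Theorem 2.

*Assumption 1 (Strong monotonicity).* The pseudo-gradient $F=(\nabla_{x_i}h_i)_{i\in\mathcal I}$ satisfies $(F(\boldsymbol x)-F(\boldsymbol x'))^\top(\boldsymbol x-\boldsymbol x')\ge\mu\|\boldsymbol x-\boldsymbol x'\|^2$ for all $\boldsymbol x,\boldsymbol x'$. ∎

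## 3. Deception-proof Nash equilibrium seeking control

We show in this section that the optimal regret has order $T^{\alpha^*}$, where

$$\alpha^*=\begin{cases}1,&\ell\le r,\\ r/\ell,&r<\ell<2r,\\ 1/2,&\ell\ge2r.\end{cases}$$

The intuition is as follows. A bounded probe of duration $\Delta$ and random sign moves $x_i$ by about $\Delta^r$. During the probe, the opponent can leave its predictable path by about $\Delta^q$. Through (3), its guess of the sign has correlation at most about $\Delta^{p+1/2}$ with the truth. The response that it can fake thus has size $\Delta^\ell$, against a true response of size $\Delta^r$.

### 3.1 Integral control law

Choose $A>0$, $\tau>0$ and $\beta\ge1$. Divide time into epochs $[t_n,t_{n+1})$, $n\ge1$, with

$$t_1=0,\qquad t_{n+1}-t_n=H_n=n^\beta,\qquad \Delta_n=H_n^{-1/(2r)},\qquad a_n=A\Delta_n^r .$$

Fix a smooth $\psi$ supported in $[0,2]$ with $\psi(t)^2+\psi(t+1)^2=1$ on $[0,1]$. For instance, take $\psi(t)=\sin\vartheta(t)$ and $\psi(t+1)=\cos\vartheta(t)$, where $\vartheta$ is smooth, equal to $0$ near $0$ and equal to $\pi/2$ near $1$.

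In epoch $n$, let $s_k=t_n+k\Delta_n$ for $1\le k\le\lfloor H_n/\Delta_n\rfloor-2$. At time $s_k$ the agent draws $\xi_k$ uniformly from $\{-1,1\}^{m_i}$. Its probe is

$$\eta(t)=\sum_k\xi_k\psi_k(t),\qquad \psi_k(t)=\psi\big((t-s_k)/\Delta_n\big).$$

The windows overlap so that $\sum_k\psi_k^2=1$, except on a set of length at most $4\Delta_n$. This prevents the opponent from acting unseen between probes. The input and the gradient estimate are

$$u_i=\hat u_n+a_nP_i(\mathrm D)\eta,\qquad \hat\theta_n=\frac1{a_nH_n}\int_{t_n}^{t_{n+1}}\eta\,dy_i .\tag{4}$$

Starting from any $\hat u_1\in\mathcal U_i$, the integral law is

$$\hat u_{n+1}=\Pi_{\mathcal U_i}\Big(\hat u_n-\frac{H_n}{\tau\,t_{n+1}}\,\hat\theta_n\Big).\tag{5}$$

The estimate is of simultaneous-perturbation type [Spall (1992)]. The input perturbation is bounded by a constant times $A$, so it can be made as small as desired.

**Theorem 1 (Regret against every opponent).** Let the Standing Assumptions hold, let $\ell>r$, and let agent $i$ use (4)–(5) with $\tau\le\mu/8$. Put $\kappa=\min\{1,\ell/r-1\}$ and $\alpha=\beta/(\beta+1)$. Then, for every opponent in Definition 1,

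$$\mathbb ER_i(T)\le C\big(T^\alpha+T^{1-\kappa\alpha}\big),\qquad T\ge1.\tag{6}$$

The constant $C$ depends on the cost only through $L,\mu$, and on the opponent only through $p,q,U,S$. In particular, the controller is deception-proof for every $\beta\ge1$, and $\beta=1/\kappa$ gives $\mathbb ER_i(T)\le2CT^{\alpha^*}$.

*Proof.* See Appendices A and B. ∎

The agent never needs $U$ or $S$, and it needs $\ell$ only to optimize the exponent.

**Remark 1 (Unknown dynamics).** Suppose that the agent knows $r$ but not $P_i$, whose leading coefficient we denote by $1/\gamma$. Choose $\psi$ with zero mean, replace $P_i(\mathrm D)$ by $\mathrm D^r$ in (4), and take $\tau\le\gamma\mu/8$. Then (6) holds with $\kappa=\min\{1,\ell-r\}/r$, as shown at the end of Appendix B. The threshold is unchanged, and for $r=1$ so is the exponent.

Theorem 1 treats the other honest agents as opponents too. They therefore need neither assigned frequencies nor aligned epochs.

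**Theorem 2 (Convergence to Nash equilibrium).** Let the Standing Assumptions and Assumption 1 hold. Let the agents in $\mathcal H$ use (4)–(5) with $\tau\le\mu/8$, each from its own deterministic starting time, before which its input is constant. Let all noises and private random numbers be independent.

(i) If $\mathcal H=\mathcal I$ and $\beta=1$, then $\mathbb E\|\boldsymbol x(T)-\boldsymbol x^*\|^2\le CT^{-1/2}$ for $T\ge1$.

(ii) Let the agents in $\mathcal D=\mathcal I\setminus\mathcal H$ have uniformly bounded states and form a noisy opponent that observes $(X_i)_{i\in\mathcal H}$, with $q\le r\le p+q$. If $\beta=1/\kappa$, then for every square-integrable random vector $\bar{\boldsymbol x}$ and $T\ge1$,

$$\mathbb E\|\boldsymbol x_{\mathcal H}(T)-\boldsymbol x^*_{\mathcal H}(\bar{\boldsymbol x})\|^2\le CT^{\alpha^*-1}+\frac{C_0}T\,\mathbb E\int_0^T\|\boldsymbol x_{\mathcal D}-\bar{\boldsymbol x}\|^2dt ,$$

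where $C_0$ depends only on $N,L,\mu,\tau,\beta$.

*Proof.* See Appendix C. ∎

Thus, if the deviating agents settle in mean square, the honest agents converge to their true equilibrium response.

### 3.2 Limits of every controller

**Theorem 3 (Optimality).** Consider a scalar agent (1) that starts at rest, with $\mathcal U_1=[-1,1]$. Fix an input bound $\bar u$ and a class of exact or noisy opponents in Definition 1. There is $c_1>0$ with the following property. For every controller with $|u_1|\le\bar u$ and every $T\ge1$, there exist a cost

$$h_1=\tfrac12x_1^2\pm\epsilon x_1+x_2,\qquad 0<\epsilon\le1,$$

and an opponent in the class such that $\mathbb ER_1(T)\ge c_1T^{\alpha^*}$. If $\ell\le r$, two fixed instances suffice for all $T$, so no such controller is deception-proof.

*Proof.* See Appendix D. ∎

With $h_2=\frac12x_2^2$, these games are strongly monotone and agent 1 even has a dominant strategy. The noisy attacks in the proof contain Gaussian terms: they satisfy (2), but are not bounded in amplitude.

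### 3.3 The value of deception

An opponent can always commit to an action and let agent $i$ adapt to it. We now show that it can be denied anything beyond commitment. For a distribution $\varrho$ of $\boldsymbol x_{-i}$ with finite fourth moment, let $z_\varrho$ minimize $\int h_i(z,\chi)\varrho(d\chi)$ over $\mathcal U_i$. The mixed Stackelberg value for the cost $h_j$ is

$$V_j=\inf_\varrho\int h_j(z_\varrho,\chi)\,\varrho(d\chi).$$

In finite repeated games, vanishing swap regret holds the opponent to this value [Deng et al. (2019)]. We combine (4) with regret matching [Hart and Mas-Colell (2000)] over continuous deviations, in the spirit of [Stoltz and Lugosi (2007)].

Let $(\phi_l)_{l\ge1}$ be dense among the continuous self-maps of $\mathcal U_i$. Replace (5) by the choice of $\hat u_n\in\mathcal U_i$ such that

$$\sum_l2^{-l}(\Gamma_n^l)_+\big(\hat u_n-\phi_l(\hat u_n)\big)=0,\qquad \Gamma_n^l=\sum_{k<n}H_k\,\hat\theta_k^\top\big(\hat u_k-\phi_l(\hat u_k)\big).\tag{7}$$

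Solutions exist by Brouwer's theorem, and the lexicographically smallest one is a measurable choice. We make no claim about the cost of computing it.

**Theorem 4 (No gain beyond commitment).** Let the Standing Assumptions hold, let $\ell>r$, and let agent $i$ use (4) and (7) with $\beta=1$. Then, for every opponent in Definition 1 and every $j\neq i$,

$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^Th_j(\boldsymbol x(t))\,dt\ge V_j .$$

*Proof.* See Appendix E. ∎

## 4. Analytical example

Take the first two agents of the example in [Krilašević and Grammatico (2019)], with the third state set to zero:

$$\dot x_i=-x_i+u_i,\qquad h_1=1.5(x_1-1)^2+1.5x_1x_2,\qquad h_2=1.5(x_2-2)^2-2x_1x_2 .$$

Let $\mathcal U_i=[-5,5]$. The NE is $(0,2)$, with costs $(1.5,0)$. Agent 1 tries to deceive agent 2.

Suppose first that agent 1 observes $u_2$ exactly and applies $u_1=2.5-2u_2$. From matching initial states, $x_1=2.5-2x_2$, so agent 2 measures the cost $5.5(x_2-1)^2+0.5$. Any controller that minimizes unknown quadratics therefore ends at $(0.5,1)$, with costs $(1.125,0.5)$. The deceiver gains and the victim loses, although its true best response is $7/3$. This attack is an incentive strategy in the sense of [Ho et al. (1982)].

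Suppose now that the observation of $u_2$ contains white noise, however weak. Then $\ell=3/2>r$. The best response of agent 2 to a distribution with mean $\chi$ is $\Pi_{[-5,5]}(2+2\chi/3)$. By Jensen's inequality, the cost of agent 1 is then at least $1.5+2.5\chi^2$ when the projection is inactive. It also exceeds $1.5$ when the projection is active. Hence $V_1=1.5$, and against the law of Theorem 4 no admissible strategy of agent 1 improves on its Nash cost in the long run.

For first-order agents, $r=q=1$, Theorems 1 and 3 give the following worst-case regrets.

| The opponent observes | $\ell$ | Optimal regret |
|---|---|---|
| the agent exactly | $1$ | $\Theta(T)$ |
| its input in white noise | $3/2$ | $\Theta(T^{2/3})$ |
| its state in white noise | $5/2$ | $\Theta(T^{1/2})$ |

The last order is optimal even when the opponent stands still.

## 5. Conclusion

For the linear agents and moment-bounded opponents considered here, cost-only Nash equilibrium seeking can be made deception-proof exactly when $\ell>r$. White noise in the opponent's sensor adds half an order to $\ell$, which breaks the tie between identical agents in favor of the defender. Our probes have small amplitude but increasing bandwidth, and the noisy case relies on the sensor noise being white. Colored noise, limited bandwidth and nonlinear agents remain open.

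## Appendix A. The gradient estimate

We use Girsanov's theorem in the following form [Karatzas and Shreve (1991), Sections 3.5 and 5.3]. If $b$ is bounded and progressive, then $\exp(-\int b^\top dv-\frac12\int\|b\|^2dt)$ is a martingale. Under the measure with this density, $v+\int b\,dt$ is a Brownian motion. Consequently, an equation with bounded causal drift and constant nondegenerate diffusion has a weak solution that is unique in law.

In this appendix, $\ell>r$ and $\hat u_n\in\mathcal U_i$ is any $\mathcal F_{t_n}$-measurable choice. We write $\hat u(t)=\hat u_n$ on epoch $n$, and $C$ denotes constants as in Theorem 1.

Let $x^0$ solve $P_i(\mathrm D)x^0=\hat u$ from the initial condition of agent $i$. The probe vanishes with all its derivatives at the ends of each epoch. Hence, on epoch $n$,

$$x_i=x^0+a_n\eta,\qquad \|x^0(t)-\hat u_n\|\le Ce^{-(t-t_n)/C},\tag{A.1}$$

and $x^0$ is $\mathcal F_{t_n}$-measurable there. We fix the epoch, drop its index from $a,H,\Delta$, and put $\mathcal P_k=\mathcal F_{s_k-}$.

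**Lemma 1.** Let $\Xi$ be $\mathcal F_{s_k}$-measurable, with $|\Xi|\le C$ and $\mathbb E[\Xi\mid\mathcal P_k]=0$. Let $f$ be a $\mathcal P_k$-measurable real function with $|f(0)|\le C$ and

$$|f(\chi)-f(\chi')|\le C(1+\|\chi\|+\|\chi'\|)\|\chi-\chi'\| .$$

Then, for $t\in[s_k,s_k+2\Delta]$,

$$\big\|\mathbb E[\Xi f(\boldsymbol x_{-i}(t))\mid\mathcal P_k]\big\|_2\le C\Delta^\ell .$$

*Proof.* Let $\bar\chi$ be the Taylor polynomial of $\boldsymbol x_{-i}$ of degree $q-1$ at $s_k$, evaluated at $t$, with $\bar\chi=0$ if $q=0$. It is $\mathcal P_k$-measurable by continuity of the derivatives involved. By (2) and Minkowski's inequality, $\|\boldsymbol x_{-i}(t)-\bar\chi\|_4\le C\Delta^q$. By Hölder's inequality,

$$Y=f(\boldsymbol x_{-i}(t))-f(\bar\chi)\quad\text{satisfies}\quad\|Y\|_2\le C\Delta^q .$$

Since $\mathbb E[\Xi f(\bar\chi)\mid\mathcal P_k]=0$, it suffices to bound $\mathbb E[\Xi Y\mid\mathcal P_k]$. For an exact opponent, the bound on $Y$ finishes the proof.

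For a noisy opponent, let $X^0$ be formed from $x^0$ as in (3). Put $c=c(\cdot,X_i)$, $c^0=c(\cdot,X^0)$ and $e=c-c^0$. By (A.1),

$$\|e\|\le Ca\Delta^{p-r}\le C\Delta^p .$$

With all integrals over $[s_k,t]$, define

$$Z=\exp\Big(-\!\int c^\top dv-\tfrac12\!\int\|c\|^2\Big),\qquad Z^0=\exp\Big(\int c^{0\top}d\zeta-\tfrac12\!\int\|c^0\|^2\Big).$$

Let $\mathcal K$ be generated by $\mathcal P_k$ and the increments of $\zeta$ on $[s_k,t]$. The measure $\mathbb Q=Z\,\mathbb P$ agrees with $\mathbb P$ on $\mathcal F_{s_k}$. Under $\mathbb Q$, these increments are Brownian and independent of $\mathcal F_{s_k}$. Therefore $\mathbb E_{\mathbb Q}[\Xi\mid\mathcal K]=0$.

Both $Y$ and $Z^0$ are $\mathcal K$-measurable, because $X^0$ contains no probe of the current epoch. It follows that $\mathbb E[\Xi Y\Lambda\mid\mathcal P_k]=0$, where

$$\Lambda=ZZ^0=\exp\Big(-\!\int e^\top dv-\tfrac12\!\int\|e\|^2\Big).$$

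We have $\mathbb E[\Lambda\mid\mathcal P_k]=1$ and $\mathbb E[\Lambda^2\mid\mathcal P_k]\le\exp(C\Delta^{2p+1})$, which also justifies the integrability used above. As $\Delta\le1$, the Cauchy–Schwarz inequality gives

$$\big|\mathbb E[\Xi Y\mid\mathcal P_k]\big|^2=\big|\mathbb E[\Xi Y(1-\Lambda)\mid\mathcal P_k]\big|^2\le C\Delta^{2p+1}\,\mathbb E[Y^2\mid\mathcal P_k].$$

Taking expectations proves the claim. ∎

Define $\delta=x_i-\hat u$, $\hat g=\nabla_{x_i}h_i(\hat u,\boldsymbol x_{-i})$, and

$$\theta_n=\frac1{H_n}\int_{t_n}^{t_{n+1}}\hat g\,dt,\qquad b_n=\mathbb E[\hat\theta_n-\theta_n\mid\mathcal F_{t_n}].$$

**Lemma 2.** With integrals over epoch $n$,

$$\|\theta_n\|_2+\|\hat\theta_n\|_2\le C,\qquad \|b_n\|_2\le CH_n^{-\kappa/2},\qquad \mathbb E\!\int\|\delta\|^2dt+\Big|\mathbb E\!\int\hat g^\top\delta\,dt\Big|\le C .$$

*Proof.* The bound on $\theta_n$ follows from (2). Let $h^0$ and $g^0$ be the values of $h_i$ and $\nabla_{x_i}h_i$ at $(x^0,\boldsymbol x_{-i})$. Since $h_i(\boldsymbol x)=h^0+a\eta^\top g^0+O(a^2)$,

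$$\hat\theta_n=\underbrace{\frac1{aH}\int\eta h^0dt}_{I_0}+\underbrace{\frac1H\int\eta\eta^\top g^0dt}_{I_1}+\underbrace{\frac\sigma{aH}\int\eta\,dw_i}_{I_2}+O(a).$$

*The term $I_0$.* Write $I_0=(aH)^{-1}\sum_kY_k$ with $Y_k=\xi_k\int\psi_kh^0dt$. Then $\|Y_k\|_2\le C\Delta$, and Lemma 1 gives $\|\mathbb E[Y_k\mid\mathcal P_k]\|_2\le C\Delta^{\ell+1}$. There are at most $H/\Delta$ terms. The variables $Y_k-\mathbb E[Y_k\mid\mathcal P_k]$ are orthogonal when their indices differ by at least two. Using $a^2H=A^2$, we obtain

$$\|\mathbb E[I_0\mid\mathcal F_{t_n}]\|_2\le C\Delta^{\ell-r},\qquad \|I_0\|_2\le C\Delta^{1/2}+C\Delta^{\ell-r}\le C .$$

*The term $I_1$.* Clearly $\|I_1\|_2\le C$. With $\psi_0=0$,

$$\eta\eta^\top-\sum_k\psi_k^2\,I=\sum_k\Big[\psi_k^2(\xi_k\xi_k^\top-I)+\psi_{k-1}\psi_k(\xi_k\xi_{k-1}^\top+\xi_{k-1}\xi_k^\top)\Big].$$

Every entry of the $k$-th summand qualifies as $\Xi$ in Lemma 1. These summands thus contribute at most $C\Delta^\ell$ to $\|b_n\|_2$. The remaining part $H^{-1}\int\sum_k\psi_k^2\,g^0dt$ differs from $\theta_n$ by at most $C/H$ in $\|\cdot\|_2$. This follows from (A.1) and the overlap of the windows.

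*The term $I_2$.* Its conditional mean is zero, and $\|I_2\|_2^2\le C/(a^2H)\le C$.

Altogether, $\|\hat\theta_n\|_2\le C$ and $\|b_n\|_2\le C(\Delta^{\ell-r}+a+1/H)\le CH^{-\kappa/2}$.

Finally, (A.1) gives $\int\|\delta\|^2dt\le C(1+a^2H)\le C$. The transient contributes at most $C$ to $|\mathbb E\int\hat g^\top\delta\,dt|$. By Lemma 1, the probe contributes at most $CaH\Delta^\ell\le C$. ∎

## Appendix B. Proof of Theorem 1

Let $g=\nabla_{x_i}h_i(\boldsymbol x)$ and $c_0=\tau/(4+2^{\beta+2})$. We prove the stronger estimate

$$\mathbb E\max_{z\in\mathcal U_i}\Big\{\int_0^T\!\Big[g^\top(x_i-z)-\frac\mu2\|x_i-z\|^2\Big]dt+c_0T\|x_i(T)-z\|^2\Big\}\le C\big(T^\alpha+T^{1-\kappa\alpha}\big).\tag{B.1}$$

It implies (6) by strong convexity. Let $T\in[t_M,t_{M+1})$. Then $M\ge2$, $M^{\beta+1}\le CT$ and $T\le(1+2^\beta)t_M$. Put $e_n=\|\hat u_n-z\|$.

**Integral law.** We follow the standard argument of [Hazan et al. (2007)]. Nonexpansiveness of the projection in (5) gives

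$$H_n\hat\theta_n^\top(\hat u_n-z)\le\frac{\tau t_{n+1}}2(e_n^2-e_{n+1}^2)+\frac{H_n^2\|\hat\theta_n\|^2}{2\tau t_{n+1}} .$$

Summing over $n<M$,

$$\sum_{n<M}H_n\Big[\hat\theta_n^\top(\hat u_n-z)-\frac\tau2e_n^2\Big]+\frac\tau2t_Me_M^2\le\sum_{n<M}\frac{H_n^2\|\hat\theta_n\|^2}{2\tau t_{n+1}} .\tag{B.2}$$

**Estimation error.** Write $\hat\theta_n=\theta_n+b_n+\omega_n$, where $\mathbb E[\omega_n\mid\mathcal F_{t_n}]=0$ and $\|\omega_n\|_2\le C$. For the bias,

$$b_n^\top(z-\hat u_n)\le\frac\tau2e_n^2+\frac{\|b_n\|^2}{2\tau}.\tag{B.3}$$

The maximizer in (B.1) is random, so we treat $\omega_n$ with an auxiliary sequence, as in [Nemirovski et al. (2009)]. Let

$$Q_n(z)=\sum_{k<n}H_k\Big[\omega_k^\top(z-\hat u_k)-\frac\tau2e_k^2\Big].$$

The function $Q_n(z)-\frac\tau2H_ne_n^2$ is $\mathcal F_{t_n}$-measurable and $\tau t_{n+1}$-strongly concave. If $z_n$ is its maximizer over $\mathcal U_i$, then

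$$\begin{aligned}Q_{n+1}(z)&\le\max Q_n-\frac{\tau t_{n+1}}2\|z-z_n\|^2+H_n\omega_n^\top(z-\hat u_n)\\&\le\max Q_n+H_n\omega_n^\top(z_n-\hat u_n)+\frac{H_n^2\|\omega_n\|^2}{2\tau t_{n+1}} .\end{aligned}$$

The middle term of the last line has zero mean, and $H_n/t_{n+1}\le C/n$. Hence $\mathbb E\max Q_M\le CM^\beta$. Adding this to (B.2) and (B.3), and using Lemma 2,

$$\mathbb E\max_z\Big\{\sum_{n<M}H_n\Big[\theta_n^\top(\hat u_n-z)-\frac{3\tau}2e_n^2\Big]+\frac\tau2t_Me_M^2\Big\}\le C\big(M^\beta+M^{1+\beta-\beta\kappa}\big).\tag{B.4}$$

The right-hand side is at most $C(T^\alpha+T^{1-\kappa\alpha})$.

**Agent dynamics.** We have $\|g-\hat g\|\le L\|\delta\|$ and $4\tau\le\mu/2$. By Young's inequality,

$$g^\top(x_i-z)-\frac\mu2\|x_i-z\|^2\le\hat g^\top(\hat u-z)-\frac{3\tau}2\|\hat u-z\|^2+\hat g^\top\delta+C\|\delta\|^2 .$$

Over $[0,t_M]$, the first two terms on the right integrate to the sum in (B.4). The last two do not depend on $z$, and by Lemma 2 they contribute at most $CM$ in expectation. The interval $[t_M,T]$ contributes at most $CH_M=CM^\beta$ to (B.1).

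For the terminal term, note that

$$c_0T\|x_i(T)-z\|^2\le\frac\tau2t_M\big(e_M^2+\|\delta(T)\|^2\big).$$

By linearity of (1) and by (5),

$$\|\delta(T)\|_2\le C\big(a_M+e^{-H_{M-1}/C}+\|\hat u_M-\hat u_{M-1}\|_2\big)\le CM^{-1/2}.$$

Thus $t_M\mathbb E\|\delta(T)\|^2\le CM^\beta$, and (B.1) follows. ∎

**Proof of Remark 1.** We have $\int\psi=\int_0^1(\sin\vartheta+\cos\vartheta)\,dt$. This is positive for a monotone $\vartheta$ and negative for one that stays mostly near $5\pi/4$. Interpolating between the two gives a window with zero mean.

On epoch $n$, let $x^0$ now be the state obtained by omitting the probe of that epoch. It remains $\mathcal F_{t_n}$-measurable and obeys the bound in (A.1). The transfer function $s^r/P_i(s)-\gamma$ is stable and strictly proper. If $\lambda$ is its impulse response, then

$$x_i=x^0+a_n(\gamma\eta+\lambda*\eta).$$

The $j$-th derivative of the bracket is $O(\Delta_n^{-j})$, so Lemma 1 is unchanged. The primitive of $\eta$ is $O(\Delta_n)$, so integration by parts gives $\|\lambda*\eta\|\le C\Delta_n$.

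Lemma 2 therefore holds for $\hat\theta_n/\gamma$, with an extra bias $C\Delta_n$ and an extra term $Ca_nH_n\Delta_n\le CH_n\Delta_n^2$ in its last bound. Since $\Delta_n^2=H_n^{-1/r}$, both are covered by $\kappa=\min\{1,\ell-r\}/r$. The argument above, with $\tau/\gamma$ in place of $\tau$ and without the terminal term, gives (6). ∎

## Appendix C. Proof of Theorem 2

Part (i) is the case $\mathcal D=\emptyset$, $p=q=r$ of part (ii), for which $\ell=2r+\frac12$.

Fix $i\in\mathcal H$. We check that all other agents together form a noisy opponent with the same $p$ and $q$. The honest ones have bounded inputs and $q\le r$, so (2) holds. All their signals are causal functions of their random numbers, of $\zeta$, and of $y_j/\sigma$ for $j\in\mathcal H\setminus\{i\}$. Since all states are bounded, these measurements have the form (3), after we saturate $x_i$ outside its range.

By Girsanov's theorem, the joint law of the random numbers and the measurements on $[0,t]$ has a density with respect to the law under which the measurements are independent Brownian motions. This density involves only the signs drawn before $t$. Hence the filtration generated by all measurements, the random numbers of everyone but $i$, and the signs already drawn by $i$ has the properties required in Section 2.

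So (B.1) holds for each $i\in\mathcal H$. A different starting time changes its left-hand side by at most a constant.

Let $\boldsymbol z=\boldsymbol x^*_{\mathcal H}(\bar{\boldsymbol x})$. Its first-order condition applies to points of the decision sets, which the actual states may leave. We therefore use (B.4), which concerns the nominal inputs $\hat{\boldsymbol u}=(\hat u_i)_{i\in\mathcal H}$ and holds for the same reasons. Extend it over the last incomplete epoch and bound the terminal term as in Appendix B. Summing over $\mathcal H$, with $\hat{\boldsymbol g}=(\hat g_i)_{i\in\mathcal H}$, gives

$$\mathbb E\Big\{\int_0^T\Big[\hat{\boldsymbol g}^\top(\hat{\boldsymbol u}-\boldsymbol z)-\frac{3\tau}2\|\hat{\boldsymbol u}-\boldsymbol z\|^2\Big]dt+c_0T\|\boldsymbol x_{\mathcal H}(T)-\boldsymbol z\|^2\Big\}\le CT^{\alpha^*}.\tag{C.1}$$

The first-order condition and Assumption 1 give

$$F_{\mathcal H}(\hat{\boldsymbol u},\bar{\boldsymbol x})^\top(\hat{\boldsymbol u}-\boldsymbol z)\ge\mu\|\hat{\boldsymbol u}-\boldsymbol z\|^2 .$$

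Moreover, with $\boldsymbol\delta=\boldsymbol x_{\mathcal H}-\hat{\boldsymbol u}$,

$$\|\hat{\boldsymbol g}-F_{\mathcal H}(\hat{\boldsymbol u},\bar{\boldsymbol x})\|^2\le NL^2\big(\|\boldsymbol\delta\|^2+\|\boldsymbol x_{\mathcal D}-\bar{\boldsymbol x}\|^2\big).$$

Since $3\tau\le\mu$, Young's inequality bounds the integrand in (C.1) from below by

$$-\frac{NL^2}{2\mu}\big(\|\boldsymbol\delta\|^2+\|\boldsymbol x_{\mathcal D}-\bar{\boldsymbol x}\|^2\big).$$

By Lemma 2, $\mathbb E\int_0^T\|\boldsymbol\delta\|^2dt\le CT^{\alpha^*}$. The claim follows with $C_0=NL^2/(2\mu c_0)$. ∎

## Appendix D. Proof of Theorem 3

We use Le Cam's two-point method with the costs $\frac12x_1^2+\varsigma\epsilon x_1+x_2$, $\varsigma=\pm1$. The opponent tries to cancel the term that reveals $\varsigma$. All filters start at rest. Note that $(\mathrm D+1)^jx_1$ is bounded for $j\le r$, uniformly over the controllers.

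**The attack.** In the noisy case, put $\nu=2^r/S$ and use the sensor

$$\nu\,d\zeta=(\mathrm D+1)^{r-p}x_1\,dt+\nu\,dv ,$$

with $v$ independent of $w_1$. Saturated outside its range, it satisfies Definition 1. In the exact case, read the formulas below with $p=0$, $\nu=0$, and $(\mathrm D+1)^rx_1$ in place of $\nu\dot\zeta$.

For a stable filter $W$ to be chosen, the opponent plays

$$x_2=-\varsigma\epsilon\,W(s)(s+1)^{p-r}\,\nu\dot\zeta=-\varsigma\epsilon\,Wx_1-\epsilon\nu\,\mathfrak n ,$$

where $\mathfrak n=W(s)(s+1)^{p-r}\dot v'$ and $v'=\varsigma v$. Then $(\mathrm D+1)^qx_2$ is the output of the filter $-\varsigma\epsilon K$ driven by $\nu\dot\zeta$, with

$$K(s)=W(s)(s+1)^{p+q-r}.$$

Condition (2) holds as soon as this output is uniformly small enough in $\|\cdot\|_4$.

**Testing bound.** Put $e=(1-W)x_1$ and $\tilde y=y_1+\epsilon\nu\int\mathfrak n\,dt$. Then

$$d\tilde y=\big(\tfrac12x_1^2+\varsigma\epsilon e\big)dt+\sigma\,dw_1 .$$

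Both $x_1$ and $e$ are bounded causal functionals of $\tilde y$, $v'$ and the agent's random numbers. These functionals do not depend on $\varsigma$. By Girsanov's theorem, the joint laws $\mathbb P^\pm$ of those three objects on $[0,T]$ are uniquely defined, and

$$\mathrm{KL}(\mathbb P^+\|\mathbb P^-)=\frac{2\epsilon^2}{\sigma^2}\,\mathbb E^+\!\int_0^Te^2dt.\tag{D.1}$$

The regrets are $R^\pm=\frac12\int_0^T(x_1\pm\epsilon)^2dt$, so $R^++R^-\ge\epsilon^2T$ on every path. If (D.1) is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. With $E=\{R^+\ge\epsilon^2T/2\}$, we then get

$$\mathbb E^+R^++\mathbb E^-R^-\ge\frac{\epsilon^2T}2\big(\mathbb P^+(E)+\mathbb P^-(E^c)\big)\ge\frac{\epsilon^2T}4.\tag{D.2}$$

Below, $\epsilon_0\in(0,1]$ is a small constant, independent of $T$ and of the controller.

**Case $\ell\le r$.** Take $W=1$ and $\epsilon=\epsilon_0$. The filter $K$ is stable and proper, and strictly proper in the noisy case. So (2) holds for small $\epsilon_0$. Since $e=0$, (D.2) gives linear regret, with two instances that do not depend on $T$.

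**Case $r<\ell<2r$.** Put $J=p+q+1$ and $k=p+q-r\ge0$, and take

$$W_1(s)=1-\big(1-(1+s)^{-J}\big)^r,\qquad W(s)=W_1(s/\Omega),\qquad \Omega=T^{1/(2\ell)},\qquad \epsilon=\epsilon_0\Omega^{r-\ell}.$$

We can expand

$$K(s)=\sum_{j\le k}\binom kj\Omega^j\,(s/\Omega)^jW_1(s/\Omega),$$

where each $s^jW_1(s)$ is stable and strictly proper. By scaling, the impulse response of $K$ has $L^1$ norm at most $C\Omega^k$ and $L^2$ norm at most $C\Omega^{k+1/2}$. The first norm controls the bounded signal and the second the Gaussian noise. Hence

$$\|(\mathrm D+1)^qx_2(t)\|_4\le C\epsilon\,\Omega^k(1+\nu\Omega^{1/2})\le C\epsilon\,\Omega^{\ell-r}=C\epsilon_0,$$

and the opponent is admissible.

On the imaginary axis, $|1-(1+s)^{-J}|\le J|s|$. So $(1-W(s))(s+1)^{-r}$ has $H_\infty$ norm at most $(J/\Omega)^r$. This filter maps the bounded signal $(\mathrm D+1)^rx_1$ to $e$, which gives $\int_0^Te^2dt\le C\Omega^{-2r}T$.

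Thus (D.1) is at most $C\epsilon_0^2\Omega^{-2\ell}T=C\epsilon_0^2\le1/2$. Now (D.2) applies with $\epsilon^2T=\epsilon_0^2T^{r/\ell}$.

**Case $\ell\ge2r$.** This is the usual bandit lower bound; compare [Shamir (2013)]. Take $W=0$ and $\epsilon=\epsilon_0T^{-1/4}$, so that $x_2=0$ and $e=x_1$. If $\mathbb E^+R^+\ge\epsilon^2T/8$, we are done. Otherwise,

$$\mathbb E^+\!\int_0^Tx_1^2dt\le4\mathbb E^+R^++2\epsilon^2T\le3\epsilon^2T .$$

Then (D.1) is at most $6\epsilon_0^4/\sigma^2\le1/2$, and (D.2) applies with $\epsilon^2T=\epsilon_0^2\sqrt T$. ∎

## Appendix E. Proof of Theorem 4

Let $\Phi_n=\sum_l2^{-l}(\Gamma_n^l)_+^2$. We use the inequality $(a+b)_+^2\le a_+^2+2a_+b+b^2$. The cross term vanishes by (7), so

$$\Phi_{n+1}\le\Phi_n+CH_n^2\|\hat\theta_n\|^2 .$$

Since $H_n=n$, Lemma 2 gives $\mathbb E\Phi_M\le CM^3$. Hence, for each $l$,

$$\mathbb E\sum_{n<M}H_n\theta_n^\top\big(\hat u_n-\phi_l(\hat u_n)\big)\le C2^{l/2}M^{3/2}+C\sum_{n<M}H_n\|b_n\|_2=o(t_M).\tag{E.1}$$

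Let $\rho_T$ be the law of $(\hat u(t),\boldsymbol x_{-i}(t))$ for $t$ uniform on $[0,T]$. By Lemma 2, $\mathbb E\int_0^T\|\delta\|^2dt=o(T)$. The average cost in the theorem therefore equals $\int h_j\,d\rho_T+o(1)$.

Take times along which the lower limit is attained. By (2), a subsequence of $\rho_T$ converges weakly to a law $\rho$ with finite fourth moment. Along it, the integrals of continuous functions of at most quadratic growth converge too.

Disintegrate $\rho$ with respect to $z$, and put $G(z)=\int\nabla_{x_i}h_i(z,\chi)\,\rho(d\chi\mid z)$. The last incomplete epoch has length $o(T)$, so (E.1) and the density of $(\phi_l)$ give

$$\int G(z)^\top\big(z-\phi(z)\big)\,d\rho\le0$$

for every continuous self-map $\phi$ of $\mathcal U_i$. Approximate $G$ almost everywhere by continuous functions. By dominated convergence, the inequality extends to $\phi(z)=\Pi_{\mathcal U_i}(z-G(z))$.

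For this map, the integrand is at least $\|z-\phi(z)\|^2$. Hence $z=\Pi_{\mathcal U_i}(z-G(z))$ almost everywhere. By convexity, almost every $z$ is the best response to $\rho(\cdot\mid z)$, and so $\int h_j(z,\chi)\,\rho(d\chi\mid z)\ge V_j$. Integrating over $z$ concludes the proof. ∎
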